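\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rat}{rat}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfr}{\mathsf r}
\newcommand{\sfs}{\mathsf s}
\renewcommand{\rho}{\varrho}

\title{Independence up to a Power:\\ Two-Sided H\"older Inequalities for Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

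\begin{document}
\maketitle

\begin{abstract}
For spin systems on graphs of bounded degree, we show that an optimal modified log-Sobolev inequality for the Glauber dynamics makes events on disjoint sets of vertices independent up to a constant power:
\[
\prod_i\mu(E_i)^{C}\le \mu\Big(\bigcap_i E_i\Big)\le\prod_i\mu(E_i)^{1/C}.
\]
The events are arbitrary, as are the number, sizes and shapes of the sets, which may be interlaced. The lower bound holds for permissive systems whenever no hard constraint joins two of the sets. The upper bound comes from an approximate subadditivity of entropy over arbitrary weighted blocks, previously known for single sites and uniformly random blocks. The lower bound is dual to a gluing property: prescribed laws on disjoint blocks can be realized simultaneously at a constant times the sum of their entropy costs. Both constants are linear in the inverse of the modified log-Sobolev constant, and no mixing assumption is made on conditional measures. When imposed under all pinnings, each of the two inequalities, in its functional form, is equivalent to spectral independence. The results cover the Ising and hard-core models in the tree uniqueness region, $q$-colorings for $q>(11/6-\epsilon_0)\Delta$, and the Ising model on $\mathbb Z^d$ exactly up to its critical point.
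\end{abstract}

\section{Introduction}

Much of the recent progress on Markov chains for spin systems comes from showing that a Gibbs distribution $\mu$ obeys, up to a constant, an entropy inequality that is exact for product measures. Blanca, Caputo, Chen, Parisi, \v{S}tefankovi\v{c} and Vigoda~\cite{BCCPSV} derived two such inequalities from spectral independence. The first, block factorization, concerns conditional entropies and allows arbitrary blocks. The second, approximate subadditivity, concerns marginal entropies and allows only single sites or uniformly random blocks. Its dual form bounds the expectation of a product of single-spin functions by a product of $L^C$ norms, with $C$ independent of the size of the system.

This pair of results suggests the following question. Take any disjoint sets of vertices $B_1,\dots,B_m$ and any functions $f_i\ge0$, where $f_i$ depends only on the spins in $B_i$. Write $\|f\|_p=\mu[f^p]^{1/p}$ for $p>0$. Is there a constant $C$, independent of all these choices and of the size of the graph, such that
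\begin{align}
\mu\Big[\prod_{i=1}^m f_i\Big]&\le\prod_{i=1}^m\|f_i\|_{C},\tag{U}\label{U}\\
\mu\Big[\prod_{i=1}^m f_i\Big]&\ge\prod_{i=1}^m\|f_i\|_{1/C}\ ?\tag{L}\label{L}
\end{align}
For indicators of events $E_i$, the two inequalities say that $\log\mu(\bigcap_iE_i)$ is within a factor $C$ of the value it would have if the events were independent.

H\"older's inequality gives \eqref{U} with $C=m$. Jensen's inequality gives \eqref{L} only in the limit $C\to\infty$, where it says nothing about events. Deleting the edges between the blocks costs a factor exponential in their number, and spatial mixing estimates need a gap between the blocks that grows with their size. The blocks here could instead be the even and odd sites of a lattice, or all of its rows, and a single event $E_i$ can pin most neighbors of another block.

We prove that both inequalities follow from the modified log-Sobolev inequality for the Glauber dynamics. To our knowledge \eqref{L} has not been considered for spin systems before, and \eqref{U} was not known for arbitrary blocks even under the Dobrushin condition. The closest precedent is Gaussian. Klein, Landau and Shucker~\cite{KLS} proved an upper bound of this type for stationary Gaussian processes, and Chen, Dafnis and Paouris~\cite{CDP} found the sharp exponents in both directions for jointly Gaussian vectors.

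Throughout, $G=(V,E)$ is a graph with $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$, and $\mu$ is the Gibbs distribution of a $q$-spin system on $G$; see Section~\ref{sec:prelim}. We say that $\mu$ satisfies $\mathrm{MLSI}(\rho)$, where $\rho\in(0,1]$, if the Glauber dynamics that updates each vertex at rate one has modified log-Sobolev constant at least $\rho$. This corresponds to the constant $\rho/n$ for the discrete time chain, so the optimal order is $\rho=\Omega(1)$.

\subsection{Applications}

We first state what our general theorems give for some standard models.

\begin{theorem}\label{thm:models}
Let $\Delta\ge3$, and let $\mu$ be one of the following distributions on a graph of maximum degree at most $\Delta$:
\begin{enumerate}
\item[(i)] the ferromagnetic Ising model below the tree uniqueness threshold $\beta_c(\Delta)$;
\item[(ii)] the hard-core model below the tree uniqueness threshold $\lambda_c(\Delta)$;
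\item[(iii)] uniform proper $q$-colorings with $q>(\frac{11}6-\epsilon_0)\Delta$, where $\epsilon_0>0$ is as in \cite{BCCPSV}.
\end{enumerate}
There is a constant $C$, depending only on $\Delta$ and the parameters of the model, such that \eqref{U} holds for all disjoint blocks. Moreover, \eqref{L} holds for all disjoint blocks in case (i), and for all disjoint, pairwise non-adjacent blocks in cases (ii) and (iii).
\end{theorem}

The restriction in (ii) and (iii) is necessary, since two adjacent vertices cannot both be occupied or have the same color. On the lattice, the two inequalities detect the phase transition.

\begin{theorem}\label{thm:lattice}
Consider the ferromagnetic Ising model on the boxes $\{1,\dots,L\}^d$, $d\ge2$, with free boundary condition and no external field. Each of \eqref{U} and \eqref{L} holds for all disjoint blocks with a constant independent of $L$ if and only if $\beta<\beta_c(\mathbb Z^d)$.
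\end{theorem}

\subsection{General block subadditivity}

For $B\subset V$, let $\mu^Bf=\mu[f\mid\sigma_B]$. If $f\mu$ is a probability measure, then $\Ent(\mu^Bf)$ is the relative entropy of its marginal on $B$ with respect to the marginal of $\mu$.

\begin{definition}[General block subadditivity]
For nonnegative weights $\alpha=(\alpha_B)_{B\subset V}$, let $\gamma(\alpha)=\max_x\sum_{B\ni x}\alpha_B$. We say that $\mu$ satisfies \emph{general block subadditivity} (GBS) with constant $C$ if, for all $\alpha$ and all $f\ge0$,
\begin{equation}\label{eq:GBS}
\sum_{B\subset V}\alpha_B\Ent(\mu^Bf)\le C\,\gamma(\alpha)\Ent f .
\end{equation}
\end{definition}

For product measures \eqref{eq:GBS} holds with $C=1$. It is then a form of Shearer's inequality, and its dual is Finner's inequality~\cite{Finner}. Our first main result holds under the two standing assumptions of \cite{BCCPSV}, total connectivity and marginal boundedness, which we recall in Section~\ref{sec:prelim}.

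\begin{theorem}\label{thm:upper}
Suppose that $\mu$ is totally connected, $b$-marginally bounded, and satisfies $\mathrm{MLSI}(\rho)$. Then GBS holds with constant
\[
C=\frac{32\,\ell\,C_0\,\Delta(\Delta+1)^2}{\rho},\qquad \ell=1+\tfrac12\log\tfrac1b,\qquad C_0=b^{-2\Delta-6}.
\]
If there are no hard constraints, one can take $C_0=b^{-4}$. Consequently, if every vertex lies in at most $k$ of the sets $B_1,\dots,B_m$ and $f_i\ge0$ depends only on $\sigma_{B_i}$, then
\begin{equation}\label{eq:finner}
\mu\Big[\prod_if_i\Big]\le\prod_i\|f_i\|_{Ck}.
\end{equation}
In particular, \eqref{U} holds.
\end{theorem}

Caputo, Menz and Tetali~\cite{CMT} raised the single-site case of \eqref{eq:GBS} for high temperature systems. It was proved under spectral independence in \cite{CLV21,BCCPSV}, together with the case of uniformly random blocks of a given size. For arbitrary weights, the known results concern the block factorization of Caputo and Parisi~\cite{CP},
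\begin{equation}\label{eq:GBF}
\delta(\alpha)\Ent f\le C'\sum_B\alpha_B\,\mu[\Ent_Bf],\qquad\delta(\alpha)=\min_x\sum_{B\ni x}\alpha_B,
\end{equation}
where $\mu[\Ent_Bf]=\Ent f-\Ent(\mu^{V\setminus B}f)$. See \cite{BCCPSV,CS,CCP}, and the recent work of Guo and Pan~\cite{GP}, who remove the dependence of $C'$ on the degree. With constant one, \eqref{eq:GBS} and \eqref{eq:GBF} are equivalent by taking complements. This equivalence does not survive the loss of a constant. Applied to the complements of $m$ disjoint blocks, \eqref{eq:GBF} gives only
\[
\sum_{i=1}^m\Ent(\mu^{B_i}f)\le\big(1+(m-1)(1-1/C')\big)\Ent f,
\]
which has the same order in $m$ as the trivial bound.

Theorem~\ref{thm:upper} has the following two consequences.

\begin{corollary}\label{cor:upper}
Let $\mu$ and $C$ be as in Theorem~\ref{thm:upper}.
\begin{enumerate}
\item Suppose that $Y_i\in[0,1]$ depends only on $\sigma_{B_i}$, and that every vertex lies in at most $k$ of the sets $B_1,\dots,B_m$. Then, for all $\epsilon>0$,
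\[
\mu\Big(\sum_{i=1}^m(Y_i-\mu[Y_i])\ge\epsilon m\Big)\le\exp\Big(-\frac{2\epsilon^2m}{Ck}\Big).
\]
\item For a probability distribution $\alpha$ over blocks, the heat-bath block dynamics $P_\alpha=\sum_B\alpha_B\,\mu^{V\setminus B}$ satisfies $\Ent(P_\alpha f)\le C(1-\delta(\alpha))\Ent f$.
\end{enumerate}
\end{corollary}

Part 1 extends the read-$k$ tail bound of Gavinsky, Lovett, Saks and Srinivasan~\cite{GLSS} from product measures to Gibbs measures. Concentration for Lipschitz functions gives an exponent of order $\epsilon^2m^2/(k^2|\bigcup_iB_i|)$, which deteriorates as the blocks grow. In Part 2 the contraction factor tends to zero as $\delta(\alpha)\to1$, unlike the factor $1-\delta(\alpha)/C'$ provided by \eqref{eq:GBF}.

\subsection{The reverse inequality}

An edge is \emph{hard} if it forbids some pair of spins, and \emph{soft} otherwise. We call a family of blocks \emph{admissible} if the blocks are disjoint and no hard edge joins two of them. A system is \emph{$\kappa$-permissive} if its nonzero weights lie in $[\kappa,1]$ and every vertex has an allowed spin whatever the spins of its neighbors. This class includes all systems without hard constraints, the hard-core model, and colorings with $q\ge\Delta+1$.

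\begin{theorem}\label{thm:lower}
Suppose that $\mu$ is $\kappa$-permissive and satisfies $\mathrm{MLSI}(\rho)$. Then \eqref{L} holds for every admissible family of blocks with $C=C_1/\rho$, where $C_1$ depends only on $\Delta$, $q$ and $\kappa$.
\end{theorem}

Among disjoint families in a permissive system, the admissible ones are the only ones for which \eqref{L} can hold with any constant; see Section~\ref{sec:spin}. The power of $\rho$ is also optimal; see Remark~\ref{rem:sharp}. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine up to a constant the entropy cost of prescribing the laws of many blocks at once.

\begin{corollary}[Gluing]\label{cor:glue}
Suppose that $\mu$ is totally connected, $\kappa$-permissive, and satisfies $\mathrm{MLSI}(\rho)$. Let $B_1,\dots,B_m$ be admissible, let $\mu|_{B_i}$ be the marginal of $\mu$ on $B_i$, and let $\nu_i\ll\mu|_{B_i}$ be arbitrary probability measures. Then, with $C=C(\Delta,q,\kappa)/\rho$,
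\[
\frac1C\sum_iH(\nu_i\mid\mu|_{B_i})\le\min\big\{H(\nu\mid\mu):\ \nu|_{B_i}=\nu_i\text{ for all }i\big\}\le C\sum_iH(\nu_i\mid\mu|_{B_i}).
\]
\end{corollary}

Linearizing \eqref{U} and \eqref{L} shows that $\Var(\sum_ig_i)$ is comparable to $\sum_i\Var(g_i)$ for functions $g_i$ of the blocks. Estimates at this level belong to the theory of maximal correlation; see Bradley~\cite{Bradley} and, for the Ising model, Peyre~\cite{Peyre}.

\subsection{Relation to spectral independence}

Spectral independence~\cite{ALO} requires that the largest eigenvalue $\lambda_1(J^\tau)$ of the influence matrix be bounded under every pinning $\tau$. It implies $\mathrm{MLSI}(\Omega(1))$, and hence both of our inequalities. We stress that Theorems~\ref{thm:upper} and~\ref{thm:lower} need the MLSI for $\mu$ alone. They therefore apply, for example, to the Ising model on a regular tree with plus boundary condition at every temperature, by~\cite{MSW}. If pinnings are included, the implications can be reversed.

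\begin{theorem}\label{thm:equiv}
Fix $\Delta,q,\kappa$ and a family of totally connected $\kappa$-permissive spin systems. The following are equivalent, with all constants uniform over the family.
\begin{enumerate}
\item The systems are spectrally independent.
\item Every pinned measure satisfies GBS.
\item Every pinned measure satisfies \eqref{U} for all disjoint blocks.
\item Every pinned measure satisfies \eqref{L} for all admissible blocks.
\end{enumerate}
\end{theorem}

All our constants depend on $\Delta$. We do not know whether this dependence can be removed for marginally bounded systems, as it can for \eqref{eq:GBF}.

Section~\ref{sec:prelim} collects definitions and standard facts. In Section~\ref{sec:upper} we prove Theorem~\ref{thm:upper} by following randomly enlarged blocks along the Glauber semigroup. In Section~\ref{sec:lower} we prove Theorem~\ref{thm:lower} by running the same semigroup backwards for a short time. Section~\ref{sec:apps} contains the converse statements and the applications.

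\section{Preliminaries}\label{sec:prelim}

\subsection{Spin systems}\label{sec:spin}

Given nonnegative fields $w_x$ on $[q]$ and nonnegative interactions $A_{xy}$ on $[q]^2$, the Gibbs distribution is
\[
\mu(\sigma)\propto\prod_{x\in V}w_x(\sigma_x)\prod_{xy\in E}A_{xy}(\sigma_x,\sigma_y).
\]
Boundary conditions are absorbed into the fields. Let $\Omega$ be the support of $\mu$, and let $N(x)$ be the set of neighbors of $x$. We write $L_x=\{a:w_x(a)>0\}$ and $\Sigma_S=\prod_{x\in S}L_x$.

A \emph{pinning} is a configuration $\tau$ of positive probability on some $U\subset V$, and $\mu^\tau=\mu(\cdot\mid\sigma_U=\tau)$. The system is \emph{totally connected} if the support of each $\mu^\tau$ is connected under changes of a single spin. It is \emph{$b$-marginally bounded} if each nonzero probability $\mu^\tau(\sigma_x=a)$ is at least $b$.

The influence matrix $J$ is indexed by the pairs $(x,a)$ with $\mu(\sigma_x=a)>0$. Its entries are
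\[
J(x,a;y,a')=\mu(\sigma_y=a'\mid\sigma_x=a)-\mu(\sigma_y=a')\quad\text{for }x\ne y,
\]
and zero for $x=y$. The system is \emph{$\eta$-spectrally independent} if the influence matrix $J^\tau$ of each $\mu^\tau$ satisfies $\lambda_1(J^\tau)\le\eta$.

Formally, an edge $xy$ is soft if $A_{xy}>0$ on $L_x\times L_y$. The system is $\kappa$-permissive if all nonzero values of the $w_x$ and $A_{xy}$ lie in $[\kappa,1]$, and for each $x$ and each $\omega\in\Sigma_{N(x)}$ some $a\in L_x$ satisfies $\prod_{y\in N(x)}A_{xy}(a,\omega_y)>0$. We note three elementary properties of such systems.

First, every $a\in L_x$ extends greedily to a configuration in $\Omega$. So if a hard edge $xy$ joins two blocks, there are events $\{\sigma_x=a\}$ and $\{\sigma_y=a'\}$ of positive probability with empty intersection, and \eqref{L} fails. Second, each pinned measure is a $\kappa^{\Delta+1}$-permissive system on the unpinned vertices. Third, the system is $b$-marginally bounded with $b=\kappa^{(\Delta+1)^2}q^{-\Delta-1}$. Indeed, if $\mu^\tau(\sigma_x=a)>0$, then in any configuration in the support of $\mu^\tau$ we may set $\sigma_x=a$ and choose allowed spins for the unpinned neighbors of $x$, one at a time. This map is at most $q^{\Delta+1}$-to-one and changes at most $(\Delta+1)^2$ factors of the weight.

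\subsection{The Glauber semigroup and the modified log-Sobolev inequality}

Let $\mu_x=\mu^{V\setminus\{x\}}$ be the heat-bath update at $x$, and let $\Var_x$ and $\Cov_x$ denote the corresponding conditional variance and covariance. The generator, semigroup and Dirichlet form are
\[
\cL=\sum_x(\mu_x-I),\qquad P_t=e^{t\cL},\qquad \cD(f,g)=-\mu[f\cL g]=\sum_x\mu[\Cov_x(f,g)].
\]
With $\Ent f=\mu[f\log(f/\mu[f])]$, the inequality $\mathrm{MLSI}(\rho)$ reads $\cD(f,\log f)\ge\rho\Ent f$ for all $f>0$. Since $\frac{d}{dt}\Ent(P_tf)=-\cD(P_tf,\log P_tf)$, it implies
\begin{equation}\label{eq:decay}
\Ent(P_tf)\le e^{-\rho t}\Ent f.
\end{equation}

\begin{theorem}[\cite{CLV21}; see also \cite{BCCPSV}]\label{thm:CLV}
A totally connected, $b$-marginally bounded, $\eta$-spectrally independent spin system satisfies $\mathrm{MLSI}(\rho)$ for some $\rho=\rho(b,\eta,\Delta)>0$.
\end{theorem}

We also need a case of the reverse hypercontractivity theorem of Mossel, Oleszkiewicz and Sen~\cite{MOS}. We include the proof to fix the constants.

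\begin{lemma}[\cite{MOS}]\label{lem:MOS}
Assume $\mathrm{MLSI}(\rho)$. For all $f>0$ and $t>0$, we have $\mu[\log P_tf]\ge\log\|f\|_{1-e^{-\rho t}}$.
\end{lemma}

\begin{proof}
For $0\le s<t$ let $g=P_sf$ and $r=1-e^{-\rho(t-s)}$. Then $r'=-\rho(1-r)$ and
\[
\mu[g^r]\,\frac{d}{ds}\log\|g\|_r=-\frac{\rho(1-r)}{r^2}\Ent(g^r)-\cD(g^{r-1},g).
\]
We have $-\cD(g^{r-1},g)\ge\frac{1-r}{r^2}\cD(g^r,\log g^r)$. Indeed, for a pair of configurations at which the values of $g$ have ratio $e^{2u}\ge1$, the comparison reduces to
\[
\frac{\sinh((1-r)u)}{1-r}\,\sinh u\ge u\,\frac{\sinh(ru)}{r},
\]
which holds factor by factor. By the MLSI, $\log\|g\|_r$ is therefore nondecreasing in $s$. It tends to $\mu[\log P_tf]$ as $s\uparrow t$.
\end{proof}

\subsection{Entropy of marginals}

We write $H(\cdot\mid\cdot)$ for relative entropy. It is jointly convex, and for probability measures $\pi,\pi'$ and any function $g$,
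\begin{equation}\label{eq:var}
\pi'[g]\le H(\pi'\mid\pi)+\log\pi[e^g],
\end{equation}
with equality if $\pi'\propto e^g\pi$.

Let $\nu=f\mu$ be a probability measure with $f>0$ on $\Omega$. For $S,U\subset V$ set
\[
h(S)=H(\nu|_S\mid\mu|_S)=\Ent(\mu^Sf),\qquad h(S\mid U)=h(S\cup U)-h(U).
\]
We omit the braces around singletons. By the chain rule, $h(S\mid U)$ is the average of $H(\nu^\tau|_S\mid\mu^\tau|_S)$ over $\tau\sim\nu|_U$. In particular it is nonnegative, so $h$ is increasing.

For a pinning $\xi$ on $V\setminus x$, let $\nu_x^\xi$ and $\mu_x^\xi$ be the conditional laws of $\sigma_x$. The entropy production at $x$ is
\begin{equation}\label{eq:ex}
e_x:=\mu[\Cov_x(f,\log f)]=\sum_\xi\nu(\xi)\big(H(\nu_x^\xi\mid\mu_x^\xi)+H(\mu_x^\xi\mid\nu_x^\xi)\big).
\end{equation}
The law $\mu_x^\xi$ depends only on $\xi_{N(x)}$, so convexity gives
\begin{equation}\label{eq:markov}
h(x\mid U)\le e_x\qquad\text{whenever }N(x)\subset U\subset V\setminus x.
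\end{equation}
A subscript $t$, as in $h_t$ or $e_{x,t}$, means that $f$ is replaced by $P_tf$.

\section{The modified log-Sobolev inequality implies general block subadditivity}\label{sec:upper}

Semigroup proofs of subadditivity go back to Carlen, Lieb and Loss~\cite{CLL}; see also~\cite{BCLM}. They rely on the semigroup commuting with the maps $\mu^B$, which fails for interacting spins. The resulting error terms sit on the boundary of each block. We will bound their sum by a small multiple of the left-hand side of \eqref{eq:GBS} for slightly larger blocks, so that the optimal constant satisfies a self-improving inequality.

Throughout this section, $\mu$ is totally connected and $b$-marginally bounded, and $\ell,C_0$ are as in Theorem~\ref{thm:upper}. The first lemma bounds the rate at which a marginal loses entropy.

\begin{lemma}\label{lem:diss}
For all $S\subset V$ and $\theta\in(0,1]$,
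\[
-\frac{d}{dt}h_t(S)\Big|_{t=0}\le\frac1\theta\sum_{x\in S}e_x+\theta\ell\sum_{x\in S}h(x\mid S\setminus x).
\]
\end{lemma}

The second extends \eqref{eq:markov} to the case where some neighbors of $x$ are not observed. It plays a role similar to that of the sweeping-out relations of Stroock and Zegarlinski~\cite{SZ}, but it uses no decay of correlations.

\begin{lemma}\label{lem:local}
For all $x\in V$ and $U\subset V\setminus x$,
\[
h(x\mid U)\le C_0\big(e_x+h(N(x)\mid U\cup x)\big).
\]
\end{lemma}

Summing Lemma~\ref{lem:local} over a block $B$ produces $\sum_{x\in B}h(N(x)\mid B)$. A direct bound on this sum would call for a subadditivity estimate under pinnings of $B$. We avoid this by randomizing the boundary. Let $B^+=B\cup\bigcup_{x\in B}N(x)$ and $\partial B=B^+\setminus B$. Let $B_p$ be obtained from $B$ by adding each vertex of $\partial B$ independently with probability $p$. Finally, let $\tilde B=B_p$ with $p$ uniform in $[1-1/\Delta,1]$.

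\begin{lemma}\label{lem:average}
For all $B\subset V$,
\[
\E\sum_{x\in\tilde B}h(x\mid\tilde B\setminus x)\le C_0\sum_{x\in B}e_x+4C_0\Delta\,h(B^+).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K$ be the smallest constant for which $\mu$ satisfies GBS. Since $h(B)\le h(V)$ and $\sum_{B\ne\emptyset}\alpha_B\le n\gamma(\alpha)$, we have $K\le n<\infty$. By homogeneity and continuity, it suffices to consider weights with $\gamma(\alpha)=1$ and functions $f>0$ with $\mu[f]=1$. Set
\[
\Phi(t)=\sum_B\alpha_B\,\E\,h_t(\tilde B),\qquad\theta=\frac{\rho}{8\ell C_0\Delta(\Delta+1)}.
\]
Apply Lemmas~\ref{lem:diss} and~\ref{lem:average} to $P_tf$. Since $\tilde B\subset B^+$ and $\theta\ell C_0\le1/\theta$,
\[
-\Phi'(t)\le\frac2\theta\sum_B\alpha_B\sum_{x\in B^+}e_{x,t}+4\theta\ell C_0\Delta\sum_B\alpha_B\,h_t(B^+).
\]
For each $x$, the blocks $B$ with $x\in B^+$ have total weight at most $\Delta+1$. Hence the double sum is at most $(\Delta+1)\sum_xe_{x,t}=-(\Delta+1)\frac{d}{dt}h_t(V)$. By the definition of $K$, the last sum is at most $(\Delta+1)Kh_t(V)$. Therefore
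\[
-\Phi'(t)\le-\frac{2(\Delta+1)}\theta\,\frac{d}{dt}h_t(V)+\frac{\rho K}2\,h_t(V).
\]
Integrate over $t\in[0,\infty)$, using \eqref{eq:decay} and $\Phi(t)\to0$. Since $B\subset\tilde B$, this gives
\[
\sum_B\alpha_B\,h(B)\le\Phi(0)\le\Big(\frac{2(\Delta+1)}\theta+\frac K2\Big)h(V).
\]
As $\alpha$ and $f$ are arbitrary, $K\le2(\Delta+1)/\theta+K/2$. Thus $K\le4(\Delta+1)/\theta=C$.

The passage to \eqref{eq:finner} is the usual duality~\cite{CC}. We may assume that $f_i=e^{g_i}$. Take $\nu\propto e^{\sum_ig_i}\mu$. By GBS and \eqref{eq:var},
\[
\log\mu\big[e^{\sum_ig_i}\big]=\sum_i\nu[g_i]-h(V)\le\sum_i\Big(\nu[g_i]-\frac{h(B_i)}{Ck}\Big)\le\sum_i\frac1{Ck}\log\mu\big[e^{Ckg_i}\big].\qedhere
\]
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
Since $\cL$ is self-adjoint and $\mu^Sf$ depends only on $\sigma_S$,
\begin{equation}\label{eq:deriv}
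-\frac{d}{dt}h_t(S)\Big|_{t=0}=-\mu\big[(\cL f)\log\mu^Sf\big]=\sum_{x\in S}\nu\big[(I-\mu_x)\log\mu^Sf\big].
\end{equation}
Fix $x\in S$ and a pinning $\tau$ on $S\setminus x$. Consider the following three laws of the spin at $x$, where $\xi$ ranges over pinnings on $V\setminus x$:
\[
\sfs=\mu^\tau|_x,\qquad \sfp=\nu^\tau|_x=\sum_\xi\nu^\tau(\xi)\,\nu_x^\xi,\qquad\sfr=\sum_\xi\nu^\tau(\xi)\,\mu_x^\xi.
\]
They have the same support. Let $u=\log(\sfp/\sfs)$, and note that $u\le\log(1/b)$. Given $\tau$, the functions $\log\mu^Sf$ and $u(\sigma_x)$ differ by a constant. So the $x$-th term in \eqref{eq:deriv} is the average of $\sfp[u]-\sfr[u]$ over $\tau\sim\nu|_{S\setminus x}$.

Put $\psi(v)=e^{-v}-1+v$. By \eqref{eq:var} and $\log z\le z-1$,
\begin{equation}\label{eq:young}
\theta\big(\sfp[u]-\sfr[u]\big)\le H(\sfr\mid\sfp)+\log\sfp[e^{-\theta u}]+\theta\,\sfp[u]\le H(\sfr\mid\sfp)+\sfp[\psi(\theta u)].
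\end{equation}
We claim that $\psi(\theta v)\le\theta^2\ell\,\psi(v)$ for all $v\le\log(1/b)$. The function $\psi(v)/v^2=\int_0^1(1-z)e^{-zv}\,dz$ is decreasing, which settles the case $v\le0$. For $v>0$ we have $\psi(\theta v)\le\theta^2v^2/2$ and $\psi(v)\ge v^2/(2+v)$, the latter being equivalent to $(2+v)e^{-v}\ge2-v$. This proves the claim.

Since $\sfp[\psi(u)]=H(\sfp\mid\sfs)$, \eqref{eq:young} now gives
\[
\sfp[u]-\sfr[u]\le\theta^{-1}H(\sfr\mid\sfp)+\theta\ell\,H(\sfp\mid\sfs).
\]
The average of $H(\sfp\mid\sfs)$ over $\tau$ is $h(x\mid S\setminus x)$. By joint convexity and \eqref{eq:ex}, the average of $H(\sfr\mid\sfp)$ is at most $e_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $N=N(x)\setminus U$, and fix a pinning $\tau$ on $U$. Let $\pi$ and $\pi'$ be the laws of $(\sigma_x,\sigma_N)$ under $\mu^\tau$ and $\nu^\tau$, respectively. Let $\sfs$ be the first marginal of $\pi$, and let $\sfp,\sfp'$ be the two marginals of $\pi'$. Consider the kernels $Q_1(a,\omega)=\pi(\omega\mid a)$ and $Q_2(\omega,a)=\pi(a\mid\omega)$. Let $d_1$ and $d_2$ be the relative entropies of $\pi'$ with respect to $\sfp(a)Q_1(a,\omega)$ and $\sfp'(\omega)Q_2(\omega,a)$, respectively.

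Averaged over $\tau\sim\nu|_U$, the quantities $H(\sfp\mid\sfs)$, $d_1$ and $d_2$ become $h(x\mid U)$, $h(N\mid U\cup x)$ and $h(x\mid U\cup N)$. In view of \eqref{eq:markov}, it is enough to prove that
\begin{equation}\label{eq:twoblock}
H(\sfp\mid\sfs)\le C_0(d_1+d_2).
\end{equation}
By data processing and Pinsker's inequality, $\tv(\sfp',\sfp Q_1)\le\sqrt{d_1/2}$ and $\tv(\sfp,\sfp'Q_2)\le\sqrt{d_2/2}$. Hence $Q=Q_1Q_2$ satisfies
\[
\tv(\sfp,\sfp Q)\le\sqrt{d_1+d_2}.
\]
The conductances $c(a,a')=\sfs(a)Q(a,a')=\sum_\omega\pi(a,\omega)\pi(a'\mid\omega)$ are symmetric, and the nonzero ones are at least $b^{\Delta+2}$. They define a connected graph on the support of $\sfs$. Indeed, the support of $\mu^\tau$ is connected, and a move that changes $\sigma_x$ leaves $\sigma_N$ unchanged.

Let $g=\sfp/\sfs$. For any set $T$ of the form $\{g\ge z\}$,
\[
\sum_{a\in T,\ a'\notin T}c(a,a')\big(g(a)-g(a')\big)=\sfp(T)-\sfp Q(T)\le\sqrt{d_1+d_2},
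\]
and every term on the left is nonnegative. So $g$ changes by at most $b^{-\Delta-2}\sqrt{d_1+d_2}$ along each edge of this graph, which has at most $1/b$ vertices. Therefore
\[
H(\sfp\mid\sfs)\le\Var_{\sfs}(g)\le(\max g-\min g)^2\le b^{-2\Delta-6}(d_1+d_2).
\]
If there are no hard constraints, then $c(a,a')\ge b^2$ for every pair $a,a'$, and the same argument gives \eqref{eq:twoblock} with $C_0=b^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Fix $p\in[1-1/\Delta,1]$ and let $F(p)=\E\,h(B_p)$. Differentiating one coordinate at a time,
\[
F'(p)=\sum_{y\in\partial B}I_y,\qquad I_y=\E\,h(y\mid B_p\setminus y)\ge0.
\]
The added vertices contribute
\begin{equation}\label{eq:added}
\E\sum_{y\in B_p\setminus B}h(y\mid B_p\setminus y)=pF'(p).
\end{equation}
Now let $x\in B$, and let $y_1,\dots,y_d$ be its neighbors in $\partial B$, where $d\le\Delta$. Then
\[
h(N(x)\mid B_p)=\sum_{j=1}^dh\big(y_j\mid B_p\cup\{y_1,\dots,y_{j-1}\}\big).
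\]
The $j$-th term vanishes when $y_j\in B_p$. Its expectation is therefore
\[
(1-p)\,\E\big[h(y_j\mid B_p\setminus y_j)\ \big|\ y_1,\dots,y_{j-1}\in B_p\big]\le(1-p)\,p^{1-\Delta}I_{y_j}\le\frac3\Delta I_{y_j},
\]
where we used $(1-1/\Delta)^{1-\Delta}\le3$. Each $y\in\partial B$ has at most $\Delta$ neighbors in $B$, so
\[
\sum_{x\in B}\E\,h(N(x)\mid B_p)\le3F'(p).
\]
We combine this with \eqref{eq:added} and with Lemma~\ref{lem:local} for $U=B_p\setminus x$, and obtain
\[
\E\sum_{x\in B_p}h(x\mid B_p\setminus x)\le C_0\sum_{x\in B}e_x+4C_0F'(p).
\]
Finally, the average of $F'$ over $[1-1/\Delta,1]$ is at most $\Delta F(1)=\Delta\,h(B^+)$.
\end{proof}

\section{The modified log-Sobolev inequality implies the reverse inequality}\label{sec:lower}

We construct a noisy observation $Y$ of $\sigma$ given which the blocks are independent. We then show that $Y$ can also be generated by first running the Glauber dynamics from $\sigma$ for a constant time, and then observing only the resulting configuration. Thus conditioning on $Y$ smooths each $f_i$ at least as much as the semigroup does, and Lemma~\ref{lem:MOS} can be applied to one function at a time.

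\begin{definition}
Let $\Lambda\ge1$. A function $F:\Sigma_V\to(0,\infty)$ is \emph{$\Lambda$-local} if it is a product of positive functions, each depending on a set of vertices at pairwise distance at most $2$ in $G$, and $F(\sigma)\le\Lambda F(\sigma')$ whenever $\sigma$ and $\sigma'$ differ at one vertex.
\end{definition}

\begin{lemma}\label{lem:observe}
Let $\mu$ be $\kappa$-permissive and let $B_1,\dots,B_m$ be admissible. There are a finite set $\mathcal Y$ and a Markov kernel $M$ from $\Sigma_V$ to $\mathcal Y$ with the following properties.
\begin{enumerate}
\item If $\sigma\sim\mu$ and $Y\sim M(\sigma,\cdot)$, then $\sigma_{B_1},\dots,\sigma_{B_m}$ are conditionally independent given $Y$.
\item For every $y\in\mathcal Y$ the function $M(\cdot,y)$ is $\Lambda$-local, where $\Lambda$ depends only on $\Delta,q,\kappa$.
\end{enumerate}
\end{lemma}

The matrix $P_t$ is invertible, but its inverse does not preserve positivity in general. On local functions it does, for a time that is independent of $n$.

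\begin{lemma}\label{lem:backward}
Let $D=\Delta^2+1$ and $t=1/(12D^2\Lambda)$. If $F$ is $\Lambda$-local, then $e^{-t\cL}F>0$ on $\Omega$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By continuity we may assume that all $f_i>0$. With $M$ and $t$ as in the two lemmas, define $M'(\cdot,y)=e^{-t\cL}M(\cdot,y)$ on $\Omega$. These functions are positive, and their sum over $y$ is $e^{-t\cL}1=1$. Thus $M'$ is a Markov kernel, and $M=P_tM'$ on $\Omega$.

Let $(\sigma,\sigma',Y)$ have law $\mu(\sigma)P_t(\sigma,\sigma')M'(\sigma',y)$. Then $(\sigma,Y)$ is distributed as in Lemma~\ref{lem:observe}. By conditional independence and Jensen's inequality,
\[
\log\mu\Big[\prod_if_i\Big]=\log\E\prod_i\E[f_i(\sigma)\mid Y]\ge\sum_i\E\log\E[f_i(\sigma)\mid Y].
\]
By reversibility, $\sigma'\sim\mu$ and the law of $\sigma$ given $(\sigma',Y)$ is $P_t(\sigma',\cdot)$. Hence $\E[f_i(\sigma)\mid Y]=\E[P_tf_i(\sigma')\mid Y]$. A second application of Jensen's inequality, followed by Lemma~\ref{lem:MOS}, gives
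\[
\E\log\E[f_i(\sigma)\mid Y]\ge\mu[\log P_tf_i]\ge\log\|f_i\|_{1-e^{-\rho t}}.
\]
Since $1-e^{-\rho t}\ge\rho t/2$, we obtain \eqref{L} with $C=24D^2\Lambda/\rho$.
\end{proof}

\subsection{Making the blocks independent}

Decoupling spins by auxiliary variables is a classical idea; see Edwards and Sokal~\cite{ES}, and \cite{CCP,GP} for its use in block factorization. Here we need a version in which no observation excludes any configuration, and which accommodates hard constraints. For a positive function $W$, write $\rat(W)=\max W/\min W$.

\begin{lemma}\label{lem:split}
Let $|S|\le\Delta$, and let $W:\Sigma_S\to(0,\infty)$ satisfy $\rat(W)\le R$. There is a Markov kernel $M_W$ from $\Sigma_S$ to itself such that
\begin{equation}\label{eq:split}
W(\sigma)M_W(\sigma,z)=c(z)\prod_{x\in S}T_x(z_x,\sigma_x),
\end{equation}
where $c$ and the $T_x$ are positive and $\rat(T_x)\le3q\Delta R$. In particular, $M_W>0$ and $\rat(M_W(\cdot,z))\le R(3q\Delta R)^\Delta$ for every $z$.
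\end{lemma}

\begin{proof}
Let $\epsilon=1/(2\Delta R)$ and $T_x(z,a)=\mathbf 1\{z=a\}+\epsilon/|L_x|$. Then $\rat(T_x)\le1+q/\epsilon\le3q\Delta R$. As an operator on the $x$-th coordinate, $T_x=I+\epsilon\Pi_x$, where $\Pi_x$ is the uniform average over $L_x$. Its inverse is $I-\frac{\epsilon}{1+\epsilon}\Pi_x$. The function $c=(\prod_{x\in S}T_x^{-1})W$ satisfies
\[
\|c-W\|_\infty\le\big((1+\epsilon)^\Delta-1\big)\max W\le\big(e^{1/(2R)}-1\big)\max W<\min W,
\]
so $c>0$. Since $W(\sigma)=\sum_zc(z)\prod_xT_x(z_x,\sigma_x)$, equation \eqref{eq:split} defines a Markov kernel.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:observe}]
Let $U_0=\bigcup_iB_i$. Partition $V\setminus U_0$ into independent sets $V_1,\dots,V_k$ with $k=\Delta+1$, and let $U_j=U_0\cup V_1\cup\dots\cup V_j$. We generate $Y$ in rounds $j=k,k-1,\dots,0$, maintaining the following property. Before round $j$, the law of $\sigma$ given the previous observations is proportional on $\Sigma_V$ to
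\begin{equation}\label{eq:invariant}
\prod_{x\in U_j}u_x(\sigma_x)\prod_{xy\in E:\ x,y\in U_j}A_{xy}(\sigma_x,\sigma_y)\ \prod_{i>j}\ \prod_{x\in V_i}p_x(\sigma_x\mid\sigma_{U_{i-1}}).
\end{equation}
Here the $p_x$ are probability kernels, and the $u_x$ are positive functions on $L_x$ with $\rat(u_x)\le R_j$. Both may depend on the previous observations, but $R_j$ depends only on $j,\Delta,q,\kappa$. Initially this holds with $u_x=w_x$ and $R_k=1/\kappa$.

Consider round $j\ge1$. For $x\in V_j$, let $S_x=N(x)\cap U_{j-1}$ and
\[
W_x(\sigma_{S_x})=\sum_{a\in L_x}u_x(a)\prod_{y\in S_x}A_{xy}(a,\sigma_y).
\]
Since the system is permissive, $W_x>0$ and $\rat(W_x)\le R:=qR_j\kappa^{-\Delta}$. Since $V_j$ is an independent set, the factors involving $x$ in the first two products of \eqref{eq:invariant} are
\[
u_x(\sigma_x)\prod_{y\in S_x}A_{xy}(\sigma_x,\sigma_y)=W_x(\sigma_{S_x})\,p_x(\sigma_x\mid\sigma_{U_{j-1}}),
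\]
and this identity defines the probability kernel $p_x$. Independently for each $x\in V_j$, observe a sample from $M_{W_x}(\sigma_{S_x},\cdot)$. By Bayes' rule and \eqref{eq:split}, this replaces each factor $W_x$ by a product of single-site functions on $S_x$, which we absorb into the $u_y$. Each vertex lies in at most $\Delta$ of the sets $S_x$. Hence \eqref{eq:invariant} holds for $j-1$, with $R_{j-1}=R_j(3q\Delta R)^\Delta$.

In round $0$, consider the edges $xy$ that join two different blocks. They are soft, so Lemma~\ref{lem:split} applies to $W=A_{xy}$ with $R=1/\kappa$. Independently for each such edge, observe a sample from the corresponding kernel. This replaces $A_{xy}$ in \eqref{eq:invariant} by single-site functions.

Let $Y$ be the collection of all observations. In the law of $\sigma$ given $Y$, sum over the spins in $V_k$, then over those in $V_{k-1}$, and so on down to $V_1$. The kernels $p_x$ sum to one, and what remains is a product of functions of the individual blocks. This proves the first property.

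The kernels used in each round are determined by the earlier observations. So for fixed $y$, the function $M(\cdot,y)$ is a product of factors $M_W(\sigma_S,z)$, where $S$ is an edge or a subset of a neighborhood. Each vertex lies in at most $\Delta$ of these sets, at most one for each incident edge. By Lemma~\ref{lem:split}, the ratio of each factor is bounded in terms of $\Delta,q,\kappa$. This proves the second property.
\end{proof}

\subsection{Running the Glauber dynamics backwards}

Short-time polymer expansions for spin-flip dynamics were used in \cite{EFHR} to prove that the Gibbs property is conserved. We use such an expansion at a negative time, and control its sign by Dobrushin's inductive argument~\cite{Dob}.

\begin{proof}[Proof of Lemma~\ref{lem:backward}]
Fix $\sigma\in\Omega$. For a word $v=(v_1,\dots,v_l)$ in the alphabet $V$, let
\[
a(v)=\frac{(\mu_{v_1}\cdots\mu_{v_l}F)(\sigma)}{F(\sigma)}.
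\]
This is the expectation of $F(\sigma')/F(\sigma)$, where $\sigma'$ is obtained from $\sigma$ by updating $v_1,\dots,v_l$ in this order. Let $S(v)$ be the set of letters of $v$. Since $\sigma'$ and $\sigma$ agree outside $S(v)$, we have $0<a(v)\le\Lambda^{|S(v)|}$. Expanding the exponential gives the absolutely convergent series
\begin{equation}\label{eq:words}
\frac{(e^{-t\cL}F)(\sigma)}{e^{tn}F(\sigma)}=\sum_v\frac{(-t)^{|v|}}{|v|!}\,a(v).
\end{equation}

Let $G_2$ be the graph joining vertices at distance one or two in $G$. Its degrees are at most $D-1$. Call a nonempty set $X\subset V$ a \emph{polymer} if it is connected in $G_2$. Suppose that $S(v)$ has components $X_1,\dots,X_r$ in $G_2$, and let $v^i$ be the subword of $v$ formed by the letters in $X_i$. Updates in one component do not read the spins of another, and no factor of $F$ involves two components. Hence $a(v)=\prod_ia(v^i)$. Given the subwords, there are $|v|!/\prod_i|v^i|!$ ways to interleave them. It follows that \eqref{eq:words} equals $Z_V$, where for $U\subset V$
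\[
Z_U=\sum_{S\subset U}\ \prod_{X\text{ component of }G_2[S]}\zeta(X),\qquad\zeta(X)=\sum_{v:\,S(v)=X}\frac{(-t)^{|v|}}{|v|!}\,a(v).
\]
By the choice of $t$,
\[
|\zeta(X)|\le\big(\Lambda(e^t-1)\big)^{|X|}\le(6D^2)^{-|X|}.
\]

We show by induction on $|U|$ that $Z_U>0$ and that $Z_U\ge e^{-1/D}Z_{U\setminus x}$ for all $x\in U$. The base case is $Z_\emptyset=1$. For a polymer $X$, let $X^*$ consist of $X$ and its neighbors in $G_2$, so that $|X^*|\le D|X|$. Separating the component of $x$ gives
\[
Z_U=Z_{U\setminus x}+\sum_{X:\ x\in X\subset U}\zeta(X)\,Z_{U\setminus X^*}.
\]
By the induction hypothesis, $0<Z_{U\setminus X^*}\le e^{|X|}Z_{U\setminus x}$. At most $D^{2(s-1)}$ polymers of size $s$ contain $x$, since each is the range of a walk of length $2(s-1)$ in $G_2$ starting at $x$. Therefore
\[
\frac{Z_U}{Z_{U\setminus x}}\ge1-\sum_{s\ge1}D^{2(s-1)}\Big(\frac e{6D^2}\Big)^s\ge1-\frac1{D^2}\ge\frac D{D+1}\ge e^{-1/D}.
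\]
This completes the induction. In particular, $Z_V>0$.
\end{proof}

\section{Converse statements and applications}\label{sec:apps}

\subsection{Each inequality implies spectral independence}

Put $f_i=e^{\epsilon g_i}$, take logarithms, and expand to second order in $\epsilon$. Then \eqref{U} and \eqref{L} imply, respectively,
\begin{equation}\label{eq:linear}
\Var\Big(\sum_ig_i\Big)\le C\sum_i\Var(g_i)\qquad\text{and}\qquad\sum_i\Var(g_i)\le C\Var\Big(\sum_ig_i\Big).
\end{equation}

\begin{lemma}\label{lem:converse}
Suppose that $\mu$ satisfies, with constant $C\ge1$, either \eqref{U} for singletons or \eqref{L} for all pairs of disjoint non-adjacent blocks. Then, for all single-spin functions $g_x$,
\begin{equation}\label{eq:additive}
\Var\Big(\sum_xg_x(\sigma_x)\Big)\le2C(\Delta+1)\sum_x\Var(g_x).
\end{equation}
Consequently, $\lambda_1(J)\le2C(\Delta+1)$.
\end{lemma}

\begin{proof}
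Under \eqref{U}, the bound \eqref{eq:additive} is immediate from \eqref{eq:linear}. Under \eqref{L} we use random signs, as in \cite{Bradley}. Let $I$ be an independent set, and split it uniformly at random into $I_+$ and $I_-$. Let $g_\pm=\sum_{x\in I_\pm}g_x$. Applying \eqref{eq:linear} to $g_+$ and $-g_-$ gives
\[
\Var(g_++g_-)\le2\Var(g_+)+2\Var(g_-)\le2C\Var(g_+-g_-).
\]
The left-hand side does not depend on the split, and the average of the right-hand side is $2C\sum_{x\in I}\Var(g_x)$. Partitioning $V$ into $\Delta+1$ independent sets and using the Cauchy--Schwarz inequality gives \eqref{eq:additive}.

The matrix $J$ is self-adjoint for the weights $\mu(\sigma_x=a)$. Its quadratic form at the vector $(g_x(a))$ is $\sum_{x\ne y}\Cov(g_x,g_y)\le\Var(\sum_xg_x)$, and the squared norm of this vector is $\sum_x\mu[g_x^2]\ge\sum_x\Var(g_x)$. The eigenvalue bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
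By Section~\ref{sec:spin}, the pinned systems are uniformly permissive and marginally bounded. They also inherit total connectivity and spectral independence. Hence the first statement implies the other three, by Theorems~\ref{thm:CLV}, \ref{thm:upper} and~\ref{thm:lower}. The second implies the third by the duality argument in the proof of Theorem~\ref{thm:upper}. The third and the fourth each imply the first, by Lemma~\ref{lem:converse} applied to every $\mu^\tau$.
\end{proof}

\begin{remark}\label{rem:sharp}
Suppose that $G$ is bipartite with parts $V_1,V_2$, and that \eqref{L} holds for this pair with constant $C$. We claim that the spectral gap of $\cL$ is at least $1/C$. Let $\mu[f]=0$, $g_i=\mu^{V_i}f$ and $s=\Var(g_1)+\Var(g_2)$. By \eqref{eq:linear},
\[
s^2=\mu[f(g_1+g_2)]^2\le\Var(f)\big(2s-\Var(g_1-g_2)\big)\le(2-1/C)\,s\Var(f).
\]
The spins of each part are independent given the other part. The Efron--Stein inequality therefore gives $\cD(f,f)\ge2\Var(f)-s\ge\Var(f)/C$, as claimed.

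Thus, on bipartite graphs without hard constraints, the best constant in \eqref{L} lies between $1/\mathrm{gap}$ and $C_1/\rho$. For the Ising model on an $L\times L$ box with free boundary condition at a fixed low temperature, $\mathrm{gap}\le e^{-cL}$ by \cite{Thomas}, while the best $\rho$ satisfies $c\,\mathrm{gap}/L^2\le\rho\le2\,\mathrm{gap}$ by the standard comparisons~\cite{DS}. In this example $C\ge c'\rho^{-1}/\log^2(1/\rho)$, so no smaller power of $1/\rho$ is possible in Theorem~\ref{thm:lower}.
\end{remark}

\subsection{Application: Ising model, hard-core model and colorings}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
All three models are totally connected, and they are $\kappa$-permissive after rescaling the weights. They are spectrally independent by \cite{CLV20} in case (i), by \cite{ALO} in case (ii), and by \cite{BCCPSV,Liu} in case (iii). The result follows from Theorems~\ref{thm:CLV}, \ref{thm:upper} and~\ref{thm:lower}.
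\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Take spins in $\{-1,1\}$. For $\beta<\beta_c$ the susceptibility is finite~\cite{ABF}. Bauerschmidt and Dagallier~\cite{BD} proved that the log-Sobolev constant of the Glauber dynamics is then bounded below uniformly in the volume. This implies $\mathrm{MLSI}(\rho)$ with $\rho=\rho(\beta,d)$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} apply.

For $\beta\ge\beta_c$, the two-point function of the infinite-volume free measure is not summable, by \cite{Simon} and monotonicity in $\beta$. By the Griffiths inequalities, the finite-volume correlations are nonnegative and increase to it. Hence $n^{-1}\Var(\sum_x\sigma_x)\to\infty$ as $L\to\infty$. By \eqref{eq:additive}, neither inequality holds with a uniform constant.
\end{proof}

\subsection{Application: tail bounds, block dynamics and gluing}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
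By \eqref{eq:finner} and Hoeffding's lemma, for all $s>0$,
\[
\mu\Big[e^{s\sum_i(Y_i-\mu[Y_i])}\Big]\le\prod_i\mu\big[e^{Cks(Y_i-\mu[Y_i])}\big]^{1/(Ck)}\le e^{Ckms^2/8}.
\]
Markov's inequality with $s=4\epsilon/(Ck)$ proves Part 1. For Part 2, convexity gives $\Ent(P_\alpha f)\le\sum_B\alpha_B\Ent(\mu^{V\setminus B}f)$. The complements $V\setminus B$ cover each vertex with total weight at most $1-\delta(\alpha)$, so GBS gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glue}]
The first inequality is GBS. For the second, consider
\[
\Psi(\nu,g)=H(\nu\mid\mu)+\sum_i\big(\nu_i[g_i]-\nu[g_i]\big),
\]
where $g_i$ is a function of $\sigma_{B_i}$ and $\nu$ ranges over all probability measures on $\Omega$. The constrained minimum equals $\min_\nu\sup_g\Psi$, with value $+\infty$ if no $\nu$ has the prescribed marginals. The function $\Psi$ is affine in $g$, and convex and continuous in $\nu$ on a compact simplex. By the minimax theorem, \eqref{eq:var} and \eqref{L},
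\begin{align*}
\min_\nu\sup_g\Psi&=\sup_g\Big(\sum_i\nu_i[g_i]-\log\mu\big[e^{\sum_ig_i}\big]\Big)\\
&\le\sum_i\sup_{g_i}\Big(\nu_i[g_i]-C\log\mu\big[e^{g_i/C}\big]\Big)\le C\sum_iH(\nu_i\mid\mu|_{B_i}).\qedhere
\end{align*}
\end{proof}

\end{document}
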